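# Page Curve for Local-Operator Entanglement from Real Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local-operator entanglement (LOE) of a Haar-evolved observable follows a Page curve, whose first finite-size correction was recently computed by Dowling and Pappalardi. We give a short proof of their half-chain formula for traceless Hermitian operators with bounded moments, at every integer Rényi index $k\ge2$ and with remainder $\mathcal O(D^{-2})$ in the dimension $D$. In a Hermitian product basis the operator is a real matrix. To this order, its average purities are those of a real Gaussian matrix, plus one term proportional to the fourth free cumulant. Neither Weingarten functions nor a classification of crossing diagrams is needed. In a separate supplement we justify the continuation of the formula to real $k\geq1$, including the von Neumann entropy, for operators of bounded norm and with the weaker remainder $o(D^{-1})$.

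---

***Introduction.—*** A random pure state is almost maximally entangled, with a deficit described by the Page curve [1]. The same question can be asked of a Heisenberg operator $X=U^\dagger OU$ on $\mathcal H_A\otimes\mathcal H_B$, of dimension $D=D_AD_B$. One regards $X$ as the vector $(X\otimes\mathbb 1)|\phi^+\rangle$, with $|\phi^+\rangle$ maximally entangled, and reduces it to a state $\rho_A$ on the two copies of $\mathcal H_A$. The operator purities and LOE entropies [2] are

$$P^{(k)}=\operatorname{tr}\rho_A^k,\qquad E^{(k)}=(1-k)^{-1}\log P^{(k)}.\tag{1}$$

The case $k=2$ was studied for random and chaotic dynamics in Refs. [3]. Dowling and Pappalardi [4] obtained the Haar average for general $k$. Their derivation expands the Weingarten function and finds the dominant terms in the Brauer algebra. It reaches the next order through Kreweras' enumeration formula and a classification of crossing pairings, which are counted by Lagrange inversion. Earlier, Aubrun and Nechita [5] had solved the leading-order problem with $X$ replaced by a centered Wishart matrix.

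Here we give a shorter proof of the result of Ref. [4], which is as follows. Let an overline denote the Haar average over $U$, and $\langle\cdot\rangle$ the normalized trace. Let $O$ be Hermitian with $\langle O\rangle=0$ and $\langle O^2\rangle=1$, and let each moment $\langle O^r\rangle$ stay bounded as $D\to\infty$. Fix an integer $k\ge2$. Then, uniformly over bipartitions,

$$\overline{P^{(k)}}=\big(1+\mathcal O(D^{-1})\big)\sum_{\pi\in NC(k)}D_A^{-2(\#\pi-1)}D_B^{-2(k-\#\pi)},\tag{2}$$

where $\#\pi$ counts the blocks of the non-crossing partition $\pi$. At the half chain, $D_A=D_B$,

$$D^{k-1}\,\overline{P^{(k)}}=C_k+\frac{f_k}{D}+\mathcal O(D^{-2}),\tag{3}$$

$$\overline{E^{(k)}}=\log D+\frac{\log C_k}{1-k}+\frac{f_k}{(1-k)C_kD}+\mathcal O(D^{-2}).\tag{4}$$

Here $C_k$ are the Catalan numbers, $\kappa_4=\langle O^4\rangle-2$, and

$$f_k=4^{k-1}-\frac12\binom{2k}{k}+2\binom{2k}{k-2}\kappa_4.\tag{5}$$

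Equation (4) is the main result of Ref. [4], in the form implied by its Eq. (21). The version printed in its introduction omits the logarithm of $C_k$ and the denominator $(1-k)C_k$.

Other Rényi indices are reached in Ref. [4] by formal continuation in $k$. After proving Eqs. (2)–(4), we state how much of that continuation we can justify.

***Twirling and its Asymptotics.—*** We use a few textbook facts on permutations [6]. For $\sigma\in S_n$ with $\#\sigma$ cycles, put $|\sigma|=n-\#\sigma$. The sign of $\sigma$ is $(-1)^{|\sigma|}$, and $\ell(\sigma,\pi)=|\sigma^{-1}\pi|$ is a bi-invariant metric. The relation $\sigma\le\pi$, defined by $|\sigma|+\ell(\sigma,\pi)=|\pi|$, is a partial order. If $\sigma\le\pi$, every cycle of $\sigma$ lies inside a cycle of $\pi$. The set $\{\sigma\le\pi\}$ is a product over the cycles of $\pi$, in which an $r$-cycle contributes a copy of $NC(r)$, of size $C_r$.

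Let $T_\sigma$ permute $n\le D$ replicas. These operators are linearly independent, and Schur–Weyl duality gives

$$\overline{X^{\otimes n}}=\sum_{\sigma\in S_n}c_\sigma D^{-|\sigma|}T_\sigma .\tag{6}$$

The $c_\sigma$ are rescaled matricial cumulants [7]. All that we need about them follows by taking a full trace and a partial trace of Eq. (6).

First, trace against $T_\pi^{-1}$. With $\langle O\rangle_\pi$ the product of $\langle O^r\rangle$ over the cycle lengths $r$ of $\pi$,

$$\langle O\rangle_\pi=\sum_\sigma c_\sigma D^{-(|\sigma|+\ell(\sigma,\pi)-|\pi|)}.$$

The bracket in the exponent is even and non-negative, and it vanishes exactly when $\sigma\le\pi$. The matrix of this linear system is thus a fixed unitriangular matrix plus $\mathcal O(D^{-2})$. Hence

$$c_\sigma=\mathcal O(1),\qquad \langle O\rangle_\pi=\sum_{\sigma\le\pi}c_\sigma+\mathcal O(D^{-2}).\tag{7}$$

Second, trace out replica $i$, in the spirit of the orthogonality relations of Ref. [8]. The left side of Eq. (6) vanishes because $\operatorname{tr}X=0$. On the right, $i$ is deleted from its cycle, with a factor $D$ if it was a fixed point. Comparing coefficients gives

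$$c_\sigma=-D^{-2}\sum_{j\ne i}c_{\sigma\cdot(ij)}\qquad\text{if }\sigma(i)=i.$$

Multiplying by $(ij)$ destroys at most two fixed points, so by induction

$$c_\sigma=\mathcal O(D^{-2\lceil u/2\rceil})\qquad\text{if $\sigma$ has $u$ fixed points.}\tag{8}$$

We may therefore drop from Eq. (7) every $\sigma$ with a fixed point. If $\pi$ is a pairing, only $\pi$ itself remains. If $\pi$ has cycle type $(4,2,\dots,2)$, then $\pi$ and two pairings remain. Consequently,

$$c_{\rm pairing}=1+\mathcal O(D^{-2}),\qquad c_{(4,2,\dots,2)}=\kappa_4+\mathcal O(D^{-2}).\tag{9}$$

***Operator Page Curve.—*** Choose Hermitian operator bases $\{A_a\}$ and $\{B_b\}$ of the two subsystems, orthonormal for the normalized trace. For qubits these can be the Pauli strings. Then

$$X=\sum_{a,b}M_{ab}\,A_a\otimes B_b,\qquad \rho_A=MM^T,$$

and $M$ is *real*. We compare it with a matrix $G$ of the same shape whose entries are independent, centered, real Gaussians of variance $D^{-2}$. We write $\mathbb E$ for an average in which $M$ is replaced by $G$.

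To treat means and fluctuations together, take any $\gamma\in S_p$ and let $P_\gamma$ be the product of $P^{(r)}$ over its cycle lengths $r$. Label $2p$ replicas by $1,\dots,p,1',\dots,p'$, and let $\tau_\pi$ pair each $i$ with $\pi(i)'$. In $P_\gamma$, the row indices of the $2p$ factors $M_{ab}=\langle X\,A_a\otimes B_b\rangle$ are contracted along $\tau_\gamma$, and the column indices along $\tau_e$, where $e$ is the identity. Since $\sum_aA_a\otimes A_a=D_A\,\mathrm{SWAP}$, and likewise on $B$,

$$P_\gamma=D^{-p}\operatorname{tr}\big[X^{\otimes2p}\,(T^A_{\tau_\gamma}\otimes T^B_{\tau_e})\big].$$

Inserting Eq. (6),

$$\overline{P_\gamma}=\sum_{\sigma\in S_{2p}}c_\sigma D^{\#\sigma-p}\,w_\sigma,\qquad w_\sigma=D_A^{-\ell(\sigma,\tau_\gamma)}D_B^{-\ell(\sigma,\tau_e)}.\tag{10}$$

The Gaussian operator $X_G=\sum G_{ab}A_a\otimes B_b$ has $\mathbb E\,X_G^{\otimes2}=\mathrm{SWAP}/D$. By Wick's theorem, the same computation gives

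$$\mathbb E P_\gamma=\sum_{\text{pairings }\sigma}w_\sigma.\tag{11}$$

To compare the two sums, consider the permutations that exchange primed and unprimed labels. They have the form $\sigma_{\pi\omega}:i\mapsto\pi(i)',\ \omega(i)'\mapsto i$, with $\pi,\omega\in S_p$. In particular $\tau_\pi=\sigma_{\pi\pi}$. The cycles of $\sigma_{\pi\omega}$ are those of $\omega^{-1}\pi$, doubled in length. Evaluating $\sigma_{\pi\omega}^{-1}\tau_\alpha$ on each half of the labels gives

$$\ell(\sigma_{\pi\omega},\tau_\alpha)=\ell(\pi,\alpha)+\ell(\omega,\alpha).\tag{12}$$

Thus $\ell(\tau_e,\tau_\gamma)=2|\gamma|$. For any $\sigma\in S_{2p}$, the triangle inequality and parity then show that

$$\ell(\sigma,\tau_e)+\ell(\sigma,\tau_\gamma)=2|\gamma|+2g$$

for an integer $g\ge0$. The two distances differ by at most $2|\gamma|$, so each is at least $g$. With $d=\min(D_A,D_B)$, this yields

$$w_\sigma\le D^{-g}\,d^{-2|\gamma|}.\tag{13}$$

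The case $g=0$ is identified as in Ref. [5]. It means that $\tau_e\sigma\le\tau_e\tau_\gamma$. The latter permutation preserves each half of the labels, so the former does too, and $\sigma$ exchanges the halves. By Eq. (12), $g=0$ holds exactly when $\sigma=\sigma_{\pi\omega}$ with $\pi,\omega\le\gamma$.

In units of $d^{-2|\gamma|}$, a term of Eq. (10) has size at most $|c_\sigma|D^{\#\sigma-p-g}$. There are three cases.

1. *$\sigma$ has $u\ge1$ fixed points.* Then $g\ge1$ and $\#\sigma-p\le\lfloor u/2\rfloor$. By Eq. (8), the term is $\mathcal O(D^{-2})$.
2. *$\sigma$ is a pairing.* By Eqs. (9) and (11), these terms sum to $\mathbb EP_\gamma$, up to $\mathcal O(D^{-2})$.
3. *$\sigma$ is neither.* Then $\#\sigma\le p-1$, so the term is $\mathcal O(D^{-2})$ unless $\#\sigma=p-1$ and $g=0$. In that event $\sigma=\sigma_{\pi\omega}$ with $\ell(\pi,\omega)=1$, which has type $(4,2,\dots,2)$.

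We have proved the comparison

$$\overline{P_\gamma}=\mathbb EP_\gamma+\frac{\kappa_4}{D}\sum_{\substack{\pi,\omega\le\gamma\\ \ell(\pi,\omega)=1}}w_{\sigma_{\pi\omega}}+\mathcal O\big(D^{-2}d^{-2|\gamma|}\big).\tag{14}$$

Take $\gamma$ to be a $k$-cycle. Up to $\mathcal O(D^{-1}d^{2-2k})$, only the pairings $\tau_\pi$ with $\pi\le\gamma$ contribute. By Eq. (12), their weights are the terms of Eq. (2), and one of these equals $d^{2-2k}$. This proves Eq. (2). For $d^2\ll D$ it reduces to the maximally mixed value $d^{2-2k}$.

Normalized operators with nonzero trace need no further calculation. The identity part of $O$ adds to $M$ a rank-one matrix of norm $|\langle O\rangle|$. By Eq. (2), the rest of $M$ tends to zero in the norm $[\,\overline{\operatorname{tr}(MM^T)^k}\,]^{1/2k}$ as $d\to\infty$. Hence $\overline{P^{(k)}}=\langle O\rangle^{2k}+o(1)$.

We return to traceless $O$ and set $D_A=D_B$. Define the $D\times D$ matrices $Z=\sqrt D\,M$ and $W=ZZ^T$, and put

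$$t_k=D^{-1}\operatorname{tr}W^k=D^{k-1}P^{(k)}.$$

Let $N_k$ count the ordered pairs in $NC(k)$ at distance one. In $NC(k)\times NC(k)$ there are then $2C_kN_k$ such pairs. Applied to one $k$-cycle and to two, Eq. (14) reads

$$\overline{t_k}=\mathbb Et_k+\frac{\kappa_4N_k}{D}+\mathcal O(D^{-2}),\qquad \overline{t_k^2}=\mathbb Et_k^2+\frac{2\kappa_4C_kN_k}{D}+\mathcal O(D^{-2}).\tag{15}$$

To find $N_k$, let $\gamma=(12\dots k)$. Write an unordered pair as $\{\pi,s\pi\}$, with $s=(ij)$, $i<j$, and $|s\pi|=|\pi|+1$. This length condition and $s\pi\le\gamma$ together say that $1+|\pi|+|\pi^{-1}s\gamma|=|\gamma|$, which is the statement $\pi\le s\gamma$. The permutation $s\gamma$ has two cycles, of lengths $l=j-i$ and $k-l$, so there are $C_lC_{k-l}$ choices of $\pi$. Summing over $s$ and the two orders,

$$N_k=k\sum_{l=1}^{k-1}C_lC_{k-l}=k(C_{k+1}-2C_k)=2\binom{2k}{k-2}.\tag{16}$$

The Gaussian moments need no counting. Under $\mathbb E$ the entries of $Z$ have variance $1/D$, so $\mathbb E[Z_{ab}F]=D^{-1}\mathbb E[\partial_{ab}F]$. Apply this to $\operatorname{tr}W^{k+1}=\sum_{a,b}Z_{ab}(W^kZ)_{ab}$. Differentiating one of the $k+1$ factors $Z$ in $W^kZ$ splits the trace in two. Differentiating one of the $k$ factors $Z^T$ gives $\operatorname{tr}W^k$. Therefore

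$$\mathbb Et_{k+1}=\sum_{i=0}^k\mathbb E[t_it_{k-i}]+\frac kD\,\mathbb Et_k.\tag{17}$$

By Eq. (11), $\mathbb Et_k=\sum_{\rm pairings}D^{-g}=C_k+\beta_k/D+\mathcal O(D^{-2})$ for some constants $\beta_k$, with $\beta_0=0$. The Gaussian Poincaré inequality [9], $\operatorname{Var}F\le D^{-1}\mathbb E\|\nabla F\|^2$, gives

$$\mathbb Et_k^2-(\mathbb Et_k)^2\le4k^2D^{-2}\,\mathbb Et_{2k-1}=\mathcal O(D^{-2}).\tag{18}$$

The products in Eq. (17) thus factorize to the order we need, and

$$\beta_{k+1}=2\sum_{i=0}^kC_i\beta_{k-i}+kC_k.$$

For the generating functions this is $(1-2zC)\beta=z^2C'$. Since $1-2zC=\sqrt{1-4z}$ and $C'=C^2/\sqrt{1-4z}$,

$$\beta(z)=\frac14\Big(\frac1{\sqrt{1-4z}}-1\Big)^2,\qquad \beta_k=4^{k-1}-\frac12\binom{2k}{k}\quad(k\ge1).\tag{19}$$

Equations (15), (16) and (19) prove Eq. (3).

It remains to take the logarithm. The $\kappa_4$ terms of Eq. (15) cancel in $\overline{t_k^2}-\overline{t_k}^{\,2}$, so by Eq. (18) this variance is $\mathcal O(D^{-2})$. Also $t_k\ge t_1^k=1$, and $|\log''|\le1$ on $[1,\infty)$. Taylor's theorem gives

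$$0\le\log\overline{t_k}-\overline{\log t_k}\le\tfrac12\big(\overline{t_k^2}-\overline{t_k}^{\,2}\big)=\mathcal O(D^{-2}).\tag{20}$$

As $E^{(k)}=\log D+(1-k)^{-1}\log t_k$, Eq. (4) follows. ∎

***Other Rényi Indices.—*** Continuing $C_k$ and $f_k$ by Gamma functions and sending $k\to1$, as in Ref. [4], turns the explicit terms of Eq. (4) into

$$\log D-\frac12+\frac{1-2\log2-\frac23\kappa_4}{D}.\tag{21}$$

An expansion at the integers does not by itself justify this step. For the first two terms, however, a justification is immediate, and it covers every real $k>0$.

The eigenvalue distribution $\mu_W$ of $W$ has integer moments $t_r\to C_r$ in probability. Hence $\int\phi\,d\mu_W\to\int\phi\,d\mu$ in probability for each continuous $\phi$ of polynomial growth, where $\mu$ is the Marchenko–Pastur law on $[0,4]$. This law has $\int x^kd\mu=C_k$ for real $k>0$, and $\int x\log x\,d\mu=\frac12$. For an integer $r\ge\max(k,2)$ we have $0\le\log D-E^{(k)}\le\log t_r$, which gives uniform integrability. Thus $\overline{E^{(k)}}-\log D$ tends to $(1-k)^{-1}\log C_k$, and to $-\frac12$ at $k=1$.

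For operators of bounded norm, App. A also proves the $1/D$ term for every real $k\ge1$, including Eq. (21), with remainder $o(D^{-1})$.

***Discussion.—*** The two parts of $f_k$ have different origins. The operator-independent part is the known $1/D$ correction to the moments of a real Wishart matrix [10], which we rederived by the standard loop-equation method [11]. It appears because a Hermitian operator is a real vector in operator space. All the crossing pairings enumerated in Ref. [4] are generated by the last term of Eq. (17). The coefficient of $\kappa_4$ is twice the number of edges in the Hasse diagram of $NC(k)$, a count familiar from meandric systems [12].

The argument also supplies two estimates that Eq. (4) requires. Permutations with fixed points can carry positive powers of $D$ in Eq. (10), so the vanishing of their limiting cumulants is not enough to discard them. Equation (8) provides the missing decay. Similarly, the relative variance $\mathcal O(D^{-1})$ obtained in Ref. [4] could still shift the $1/D$ term of the entropy. Equation (20) excludes this.

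***Outlook.—*** We have not proved the remainder $\mathcal O(D^{-2})$ at $k=1$ or at non-integer $k$, nor the $1/D$ term for $k<1$. As in Ref. [4], these statements rest on formal continuation. Settling them should require finer control of the smallest operator Schmidt coefficients.

---

# Supplemental Material

## Appendix A: Subleading Correction at Real Rényi Index

This appendix replaces the formal continuation in $k$ by a proof. It is not used for Eqs. (2)–(4).

Let $D_A=D_B$, and let $O$ be Hermitian, traceless and normalized, with bounded operator norm $\|O\|$. We show that Eq. (4) holds with remainder $o(D^{-1})$ for every real $k>1$, and that $\overline{E^{(1)}}$ equals Eq. (21) up to $o(D^{-1})$. The coefficients are already fixed by Eq. (3), so only an a priori bound on the resolvent of $W$ is missing.

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $|Q|_2=\langle Q^\dagger Q\rangle^{1/2}$ for its normalized version, and $\Gamma$ for the partial transpose on $B$. The symbol $\lesssim$ hides constants that do not depend on $D$ or on the parameter $\eta$ below.

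**Norm bounds.** Let $Y=X^2-\mathbb 1$, with coefficient matrix $M_Y$. Let $\Omega$ be the event that $\|Z\|$, $\sqrt D\|M_Y\|$, $\|X^\Gamma\|$ and $\|Y^\Gamma\|$ are all at most $L$. For a large constant $L\geq2$, the probability of $\Omega^c$ is exponentially small in $D$.

To see this we use majorization, following Ref. [13]. The operator $X_G$ is a GUE matrix. Let $\lambda$ be the mean of its decreasingly ordered spectrum. The partial sums $\lambda_1+\dots+\lambda_j$ are concave in $j$, vanish at $j=0$ and $j=D$, and reach order $D$ by the semicircle law. They are therefore $\gtrsim\min(j,D-j)$. For a traceless Hermitian $O'$ of bounded norm, the corresponding sums are $\lesssim\min(j,D-j)$. So the spectrum of $O'$ is a convex combination of permutations of $c\lambda$, for some constant $c$. Jensen's inequality gives

$$\overline{\phi(U^\dagger O'U)}\le\mathbb E\,\phi(cX_G)\qquad\text{for convex }\phi.$$

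Now $X_G^\Gamma$ is again GUE. Its norm, and that of $\sqrt D\,G$, exceed $c_1+t$ with probability at most $2e^{-c_2Dt^2}$, for absolute constants $c_1,c_2>0$ [14]. Taking $O'=O$ or $O^2-\mathbb 1$, and $\phi=(\text{norm}-L+1)_+$ for each of the four norms, proves the claim.

**Loop equation.** For $\delta=\operatorname{Re}\eta>0$, define

$$R=\eta(ZZ^T+\eta^2)^{-1},\qquad\tilde R=\eta(Z^TZ+\eta^2)^{-1},\qquad V=(ZZ^T+\eta^2)^{-1}Z,$$

and $m=D^{-1}\operatorname{tr}R=D^{-1}\operatorname{tr}\tilde R$. For a singular value $s$ of $Z$, the corresponding values of $R$ and $iV$ are the half-sum and half-difference of $(\eta\mp is)^{-1}$. Hence $\|R\|,\|\tilde R\|,\|V\|\le1/\delta$, and

$$q:=D^{-1}\big(\|R\|_2^2+\|V\|_2^2\big)=\operatorname{Re}m/\delta.\tag{A1}$$

Set $F(X)=D^{-1/2}\sum V_{ab}A_a\otimes B_b$, so that $\langle XF\rangle=1-\eta m$. We integrate by parts along infinitesimal rotations, an idea used for this ensemble in Ref. [15]. Let $H$ run over the basis $A_a\otimes B_b$, and let $\partial_HX=i[H,X]$. Then $\sum_H\partial_H^2X=-2D^2X$, and Haar invariance gives $\sum_H\overline{\partial_H\langle(\partial_HX)F\rangle}=0$. Since $H\mapsto i[H,X]$ is antisymmetric, this becomes

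$$2D^2\,\overline{\langle XF\rangle}=\sum_H\overline{\big\langle(X^2H+HX^2-2XHX)\,dF[H]\big\rangle},$$

where $dF[H]$ is the derivative of $F$ in the direction $H$.

From $dV=R\,dZ\,\tilde R-V\,dZ^TV$ one finds, by checking on product operators $Q$, that

$$\frac1{D^2}\sum_HH\,Q\,dF[H]=\frac1{D^2}\sum_HdF[H]\,Q\,H=(\Phi\otimes\tilde\Phi)(Q)-\frac1D\big(F^\Gamma Q^\Gamma F^\Gamma\big)^\Gamma.$$

Here $\Phi(\cdot)=D^{-1}\sum R_{aa'}A_a(\cdot)A_{a'}$, and $\tilde\Phi$ is built in the same way from $\tilde R$ and the $B_b$. The operators $K=\Phi(\mathbb 1)$ and $\tilde K=\tilde\Phi(\mathbb 1)$ have normalized trace $m$. We arrive at the exact identity

$$1-\eta\overline m-\overline{m^2}=\overline{\langle Y\,K\otimes\tilde K\rangle}-\overline{\langle X\,(\Phi\otimes\tilde\Phi)(X)\rangle}-\frac1D\overline{\big\langle(X^2)^\Gamma(F^\Gamma)^2-(X^\Gamma F^\Gamma)^2\big\rangle}.\tag{A2}$$

**Estimates.** Assume that $\delta\ge1/D$ and $|\eta|\le4L$. All terms are then polynomially bounded in $D$, so $\Omega^c$ contributes negligibly.

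The maps $A_a(\cdot)A_{a'}$ are mutually orthogonal, with squared Hilbert–Schmidt norm $D$. Therefore

$$|m|^2\le|K|_2^2\le\|\Phi\|_2^2=D^{-1}\|R\|_2^2\le q,\tag{A3}$$

and likewise with tildes. On $\Omega$, the second term of Eq. (A2) is $\operatorname{tr}(M^T\Phi M\tilde\Phi^T)$, of modulus at most $L^2q/D$. The third is also $\lesssim q/D$, because $|F^\Gamma|_2^2\le q$.

For the first term we use the Poincaré inequality on $SU(D)$ with the Hilbert–Schmidt metric, $\operatorname{Var}f\lesssim D^{-1}\overline{\|\nabla f\|^2}$ [9]. The map $U\mapsto Z$ is $2\|O\|$-Lipschitz. The map $Z\mapsto R$ is $2\delta^{-2}$-Lipschitz, since $dR=-R\,dZ\,V^T-V\,dZ^TR$. The linear map $R\mapsto K$ is $D^{-1/2}$-Lipschitz, as in Eq. (A3). So $m$ and each of the $D$ coefficients $\langle KA_a\rangle$ have variance $\lesssim D^{-2}\delta^{-4}$. Invariance under unitaries on $A$ gives $\overline K=\overline m\,\mathbb 1$. Hence

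$$\overline{|K-\overline m|_2^2}\lesssim D^{-1}\delta^{-4},$$

and the same holds for $\tilde K$. Because $\langle Y\rangle=0$,

$$\langle Y\,K\otimes\tilde K\rangle=\langle Y\,(K-\overline m)\otimes\tilde K\rangle+\overline m\,\langle Y\,\mathbb 1\otimes(\tilde K-\overline m)\rangle.$$

On $\Omega$ we have $|\langle Y\,Q\otimes Q'\rangle|\le LD^{-1/2}|Q|_2|Q'|_2$. By Cauchy–Schwarz, the first term of Eq. (A2) is $\lesssim\sqrt{\overline q}/(D\delta^2)$. The variance of $m$ obeys the same bound, being at most $\overline q$ and also $\lesssim D^{-2}\delta^{-4}$. With Eq. (A1),

$$|1-\eta\overline m-\overline m^{\,2}|\lesssim D^{-1}\delta^{-5/2}(1+\operatorname{Re}\overline m).$$

The Marchenko–Pastur transform $m_0=\int\eta(x+\eta^2)^{-1}d\mu$ solves $1-\eta m_0-m_0^2=0$. The left side above therefore equals $|\overline m-m_0|\,|\overline m+m_0+\eta|$. The last factor is at least $\operatorname{Re}\overline m+\delta$. For real $\eta$ it is at least $\overline m+1$, since $m_0+\eta=(\eta+\sqrt{\eta^2+4})/2$. Thus

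$$D|\overline m-m_0|\lesssim\delta^{-4},\qquad\text{and}\qquad D|\overline m-m_0|\lesssim\eta^{-5/2}\ \text{ for real }\eta.\tag{A4}$$

**Passing to real $k$.** Put $x=4\cos^2\theta$ with $0\le\theta\le\pi/2$, so that $d\mu=\frac2\pi(1-\cos2\theta)\,d\theta$. Let $\nu$ be the signed measure $\pi^{-1}(4\kappa_4\cos4\theta-1)\,d\theta$, plus atoms of mass $\frac14$ at $x=0$ and $x=4$. Cauchy's beta integral,

$$\frac2\pi\int_0^{\pi/2}(2\cos\theta)^{2k}\cos(2j\theta)\,d\theta=\frac{\Gamma(2k+1)}{\Gamma(k+j+1)\,\Gamma(k-j+1)},$$

shows that $\int x^kd\mu=C_k$ and $\int x^kd\nu=f_k$ for all real $k>0$. The total mass of $\nu$ is zero. The signed measure

$$\nu_D=D\big(\overline{1_\Omega\,\mu_W}-\mu\big)-\nu$$

is supported in $[0,L^2]$, and by Eq. (3) all its integer moments tend to zero.

Its transform $h_D(\eta)=\int\eta(x+\eta^2)^{-1}d\nu_D$ is odd and analytic off $i[-L,L]$. For $|\eta|\le4L$ it obeys both bounds of Eq. (A4). This includes $0<\delta<1/D$, where trivially $|h_D|\lesssim D/\delta\le\delta^{-2}$.

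On a circle $|\eta|=r$ we have $|\eta^2+r^2|=2r|\operatorname{Re}\eta|$. The maximum principle, applied to $(\eta^2+4L^2)^4(\eta^2+16L^2)^4h_D$, then bounds $h_D$ locally on the annulus $2L<|\eta|<4L$, uniformly in $D$. Its Laurent coefficients there are moments of $\nu_D$, up to sign, and so tend to zero. By Montel's theorem and the identity theorem, $h_D\to0$ locally uniformly on the annulus and on $\{|\eta|<4L,\ \operatorname{Re}\eta\neq0\}$.

Let $\phi(z)=z^k$ with $k>1$, or $\phi(z)=z\log z$. Apply Cauchy's formula on the boundary of the disc $|z|\le9L^2$, slit along the negative axis. With $z=-\eta^2$,

$$\int\phi\,d\nu_D=-\frac1{2\pi i}\oint\phi(z)\,\frac{h_D(\eta)}{\eta}\,dz.$$

On the slit, the integrand is $\lesssim|\phi(z)|\,|z|^{-7/4}$, which is integrable. By dominated convergence the integral tends to zero, that is,

$$\overline{\int\phi\,d\mu_W}=\int\phi\,d\mu+\frac1D\int\phi\,d\nu+o(D^{-1}).\tag{A5}$$

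For the von Neumann entropy, $E^{(1)}=\log D-\int x\log x\,d\mu_W$. The derivatives of $C_k$ and $f_k$ at $k=1$ are $\frac12$ and $2\log2-1+\frac23\kappa_4$. Equation (A5) therefore gives Eq. (21), up to $o(D^{-1})$.

For real $k>1$, Eq. (A5) reads $\overline{t_k}=C_k+f_k/D+o(D^{-1})$. Since $\|\nabla_Zt_k\|^2=4k^2t_{2k-1}/D$, the Poincaré inequality bounds the variance of $t_k$ by $\mathcal O(D^{-2})$. So Eq. (20) still applies, and Eq. (4) holds with remainder $o(D^{-1})$. ∎
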